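# The Number of Landmarks Selected by 1-Norm Classifiers with Analytic Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers built on similarities to landmarks are often trained by a 1-norm regularized linear program. The domain adaptation method of Morvant, Habrard and Ayache relies on its solutions being sparse, but their analysis bounds the 1-norm and not the number of landmarks. We bound this number for $n$ i.i.d. examples with a bounded density on a cube of fixed dimension $d$. With high probability, every vertex solution with penalty weights at least $\lambda\in(0,1]$ selects $O(\log^d(2/\lambda)\log^{d-1}n)$ landmarks, simultaneously for all labels, landmark sets and weights. This holds for the Gaussian similarity of fixed bandwidth. If the classifier has an intercept, it holds for every uniformly analytic similarity, even a non-symmetric or indefinite one. The power of $\log n$ is optimal in two regimes. For a fixed $\lambda$ and $d\ge2$, the Cauchy similarity selects $\Theta(\log^{d-1}n)$ landmarks on an explicit problem. For $\lambda=n^{-a}$ and with an intercept, the worst case over a fixed class of analytic similarities is $\Theta(\log^{2d-1}n)$. Finally, with an intercept and a fixed $\lambda$, a Denjoy–Carleman smoothness class guarantees $o(n)$ landmarks if and only if it is quasi-analytic. The main tool is a bound on the number of random points that an analytic hypersurface can contain.

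## I. INTRODUCTION

A standard way to learn from a similarity function is to describe each example by its similarities to some landmarks, and to fit a linear classifier with the hinge loss and a 1-norm penalty. This is the linear programming machine, or 1-norm SVM [4], [5], which Balcan et al. [2] use to learn with good similarity functions. Morvant et al. [1] turned it into a domain adaptation (DA) method by penalizing the landmarks that distinguish source points from target points. In their experiments it keeps far fewer landmarks than an SVM keeps support vectors. This number is the cost of a prediction, and also the dimension of the space in which the two domains are compared.

For the SVM, the corresponding question was answered by Steinwart [6]. With a universal kernel, an atomless marginal and a slowly vanishing regularization, the fraction of support vectors is asymptotically at least the Bayes error. Much less is known for the linear program. The sparsity lemma of [1] bounds only the 1-norm of the solution. A vertex solution has at most as many landmarks as there are examples exactly on the margin [7], [8], but a priori this can be the whole sample. Sparse approximate solutions can be obtained with other algorithms [9]. The closest results we know for exact solutions concern the maximum likelihood estimator of a Gaussian mixture. Its support size is logarithmic in dimension one (Polyanskiy and Wu [10]), and polylogarithmic bounds in higher dimension were recently proved by Han et al. [11] and, for a randomly reweighted likelihood, by Jiang [12]. These results do not apply to a hinge loss with data-dependent penalties.

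We prove that, in fixed dimension and for analytic similarities, vertex solutions of the linear program are polylogarithmically sparse. We assume that the source marginal has a bounded density, and that the classifier has an intercept or the similarity is Gaussian. The only randomness used is the position of the source examples. Labels, landmarks, target data and hyperparameters may all be chosen after seeing the sample. With the Gaussian similarity, the bound therefore covers every iteration of the algorithm of [1].

Analytic functions can be approximated to precision $n^{-O(1)}$ in a space of dimension $O(\log^dn)$, so one might expect the exponent $d$. We show instead that the exponent is $d-1$ for a fixed penalty, and $2d-1$ in the worst case for a polynomially small one. We also show that an infinitely differentiable kernel can force a constant fraction of the sample to be selected.

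Section II sets up the linear program. Section III counts random points on analytic level sets. The sparsity bound and its consequences follow in Section IV, and the lower bounds in Section V. The longer proofs are in the Appendix.

## II. DOMAIN ADAPTATION WITH SIMILARITY FUNCTIONS

Let $X=[-2,2]^d$. The source and target domains are distributions $P_S$ and $P_T$ over $X\times\{-1,+1\}$, with marginals $D_S$ and $D_T$. The source sample $(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from $P_S$, with $n\ge2$. **Throughout, $D_S$ has a bounded density.** The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, the density bound and the parameters of the similarity.

For a class $\mathcal H$ of classifiers, let
$$d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}|D_S(h\ne h')-D_T(h\ne h')|,\qquad \nu_{\mathcal H}=\inf_{h\in\mathcal H}\big(\mathrm{err}_S(h)+\mathrm{err}_T(h)\big).$$

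**Theorem 1** ([3]). *For every $h\in\mathcal H$, $\ \mathrm{err}_T(h)\le \mathrm{err}_S(h)+\frac12d_{\mathcal H\Delta\mathcal H}+\nu_{\mathcal H}$.*

A similarity is a function $K:X\times X\to[-1,1]$. Given a finite family of landmarks $z_j\in X$ and weights $w_j\ge\lambda$, with $0<\lambda\le1$, we consider
$$\min\ \frac1n\sum_{i=1}^n\big[1-y_ig(x_i)\big]_++\sum_jw_j|\alpha_j|,\qquad g=b+\sum_j\alpha_jK(\cdot,z_j).\tag{1}$$
Either $b=0$ (*no intercept*) or $b$ is a free variable (*with intercept*). We write $\|\alpha\|_0$ for the number of selected landmarks, that is, those with $\alpha_j\ne0$. A *vertex solution* is an extreme point of the set of minimizers, or equivalently an optimal vertex of the usual linear programming formulation. One always exists, and a unique minimizer is a vertex solution.

The program of [2] corresponds to $w_j=\lambda$. The DA program of [1] has no intercept and uses a set $C_{ST}$ of source-target pairs and a parameter $\beta\ge0$. Its iterations replace $K(\cdot,z_j)$ by $c_jK(\cdot,z_j)$. After dropping the landmarks with $c_j=0$ and absorbing $c_j$ into $\alpha_j$, each iteration is (1) with
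$$w_j=\frac{\lambda}{|c_j|}+\beta\sum_{(x_s,x_t)\in C_{ST}}|K(x_s,z_j)-K(x_t,z_j)|.\tag{2}$$
For the Gaussian similarity $K(x,z)=e^{-|x-z|^2/\sigma^2}$, keeping the reweighted similarity in $[-1,1]$ means that $|c_j|\le1$, so $w_j\ge\lambda$.

We need three elementary facts. The first is essentially the lemma of [1], and the second is known [7], [8].

**Lemma 1.** *Let $F^*$ be the optimal value of (1).*

*(i) Every minimizer satisfies $\|\alpha\|_1\le1/\lambda$.*

*(ii) Every vertex solution satisfies $\|\alpha\|_0\le\#\{i:y_ig(x_i)=1\}$.*

*(iii) Every minimizer satisfies $\#\{i:y_ig(x_i)<1\}\le nF^*$.*

*Proof:* (i) The choice $\alpha=0$, $b=0$ has value $1$.

(ii) Otherwise some $v\neq0$, supported on the selected landmarks, satisfies $\sum_jv_jK(x_i,z_j)=0$ whenever $y_ig(x_i)=1$. For small $|t|$ the objective is affine along $\alpha+tv$, hence constant by optimality. This contradicts extremality.

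(iii) Let $V=\{i:y_ig(x_i)<1\}$. The right derivative of the objective along $(1+t)(\alpha,b)$ at $t=0$ is nonnegative, so $\sum_jw_j|\alpha_j|\ge\frac1n\sum_{i\in V}y_ig(x_i)$. Adding the hinge loss to both sides gives $F^*\ge|V|/n$. ∎

## III. RANDOM POINTS ON ANALYTIC LEVEL SETS

By Lemma 1(ii), it suffices to count the examples at which $g-1$ or $g+1$ vanishes. Since $g$ depends on the sample, the count must be uniform over an infinite-dimensional family of functions.

For $\rho>0$, let $\Omega_\rho$ be the set of points of $\mathbb C^d$ at sup-norm distance less than $\rho$ from $X$.

**Definition 1.** *The (Bernstein) index of a bounded holomorphic function $f\not\equiv0$ on $\Omega_\rho$ is*
$$\mathrm{ind}(f)=\log\frac{\sup_{\Omega_\rho}|f|}{\sup_X|f|}.$$

**Theorem 2.** *Fix $\rho>0$. With probability at least $1-1/n$, every bounded holomorphic $f\not\equiv0$ on $\Omega_\rho$ satisfies*
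$$\#\{i:f(x_i)=0\}\le C\,(1+\mathrm{ind}f)^d\,(\log n)^{d-1},$$
*where $C$ depends only on $d$, $\rho$ and the density bound.*

For $d=1$ this follows from Jensen's formula and needs no randomness. For $d\ge2$ a zero set can contain arbitrarily many points, so randomness is essential. The analogous question for curves of finite smoothness was studied by Arias-Castro et al. [13], and there the answers are powers of $n$.

Let $\mathcal U$ be the set of holomorphic functions on $\Omega_\rho$ bounded by $1$. For $N\ge1$, let
$$\mathcal F_N=\{f\in\mathcal U:\ \sup_X|f|\ge e^{-N}\}.$$
The proof uses two lemmas. The first is a classical estimate of Cartan–Remez type (see, e.g., [14]).

**Lemma 2.** *For $f\in\mathcal F_N$ and $t\ge0$, the set $\{x\in X:|f(x)|\le e^{-Nt}\}$ has volume at most $Ce^{-ct}$.*

*Proof:* See Appendix A.

**Lemma 3.** *Let $T\ge1$, and let $\xi_1,\dots,\xi_k\in X$ be zeros of some $f\in\mathcal F_N$. Suppose that $g_1,\dots,g_k\in\mathcal U$ satisfy $g_i(\xi_j)=0$ for $j<i$ and $|g_i(\xi_i)|\ge e^{-T}$. Then $k\le CNT^{d-1}$.*

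*Proof:* See Appendix B.

Lemma 3 is where one power of the logarithm is gained. It says that, at precision $e^{-T}$, analytic functions restricted to the zero set of $f$ have $O(NT^{d-1})$ degrees of freedom, however singular this set is. Its proof estimates a determinant in two ways, in the spirit of Bombieri and Pila [15]. We combine it with a sample compression argument in the style of [16].

*Proof of Theorem 2:* Fix an integer $N\ge1$. By Lemma 2, there is a constant $C_1$ such that $T=C_1N\log n$ is at least $1$ and
$$D_S\big(|f|\le e^{-T}\big)\le n^{-5}\quad\text{for all }f\in\mathcal F_N.$$
Let $k\ge N$ be an integer of order $NT^{d-1}$ that is at least the bound of Lemma 3.

For each $I\subseteq\{1,\dots,n\}$, choose $f_I\in\mathcal F_N$ vanishing at the points $(x_i)_{i\in I}$, as a function of these points only. If there is no such function, put $f_I=1$. The choice can be made measurably, because $\mathcal F_N$ is compact and metrizable for locally uniform convergence, and the vanishing condition is closed.

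Call $I$ *bad* if $|f_I(x_i)|\le e^{-T}$ for at least $k$ indices $i\notin I$. Conditionally on $(x_i)_{i\in I}$, this has probability at most $n^kn^{-5k}$. There are at most $n^{2k}$ sets with $|I|\le k$. So, except with probability $n^{-2k}\le n^{-2N}$, none of them is bad.

Now take any $f\in\mathcal F_N$ and let $Z=\{i:f(x_i)=0\}$. Start from $I=\emptyset$. While some $i\in Z$ satisfies $|f_I(x_i)|>e^{-T}$, add it to $I$. Since $I\subseteq Z$, the function $f$ is always a candidate for $f_I$, so $f_I$ does vanish on $I$. The successive points and functions thus satisfy the hypothesis of Lemma 3, and the process stops with $|I|\le k$. At that time $|f_I(x_i)|\le e^{-T}$ for all $i\in Z$. If $I$ is not bad, then
$$|Z|\le2k\le CN^d(\log n)^{d-1}.$$
Finally, $\sum_{N\ge1}n^{-2N}\le1/n$, and every $f$ in the statement has a multiple in $\mathcal F_N$ with $N=\lceil1+\mathrm{ind}f\rceil$. ∎

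## IV. THE NUMBER OF SELECTED LANDMARKS

### A. Main Bound

**Definition 2.** *A similarity $K$ is $(\rho,A)$-analytic if every $K(\cdot,z)$ extends to a holomorphic function on $\Omega_\rho$ bounded by $A$.*

This requires no symmetry, no positive semi-definiteness (PSD) and no regularity in $z$. The Gaussian, the Cauchy similarity $(1+|x-z|^2/\sigma^2)^{-1}$ and the sigmoid $\tanh(x\cdot z)$ all qualify. We consider three settings:

* **(a)** with intercept, and $K$ is $(\rho,A)$-analytic;
* **(b)** no intercept, and $K$ is Gaussian;
* **(c)** no intercept, and $K(x,z)=K_0(x-z)$, where $K_0$ is real-analytic on $\mathbb R^d$ and tends to $0$ at infinity.

**Lemma 4.** *In settings (a) and (b), every minimizer of (1) with $\alpha\ne0$ satisfies $g\pm1\not\equiv0$ and $\mathrm{ind}(g\pm1)\le C\log(2/\lambda)$. In setting (c) the same holds with a finite bound depending only on $K$ and $\lambda$. In (b) and (c), the index is taken for some $\rho$ depending only on $K$, and the conclusion needs only $\|\alpha\|_1\le1/\lambda$.*

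*Proof:* See Appendix C.

**Theorem 3.** *In settings (a) and (b), the following holds with probability at least $1-1/n$ over $x_1,\dots,x_n$. For all labels, all landmark sets, all $\lambda\in(0,1]$ and all weights $w_j\ge\lambda$, every vertex solution of (1) satisfies*
$$\|\alpha\|_0\le C\,\Big(\log\frac2\lambda\Big)^{d}(\log n)^{d-1}.\tag{3}$$
*In setting (a), the event is the same for all $(\rho,A)$-analytic similarities. In setting (c), the statement holds with the bound $C_\lambda(\log n)^{d-1}$, where $C_\lambda$ may also depend on $\lambda$.*

*Proof:* We may assume $\alpha\neq0$. By Lemma 1(ii), $\|\alpha\|_0$ is at most the number of examples at which $g-1$ or $g+1$ vanishes. Apply Theorem 2 and Lemma 4 to these two functions. ∎

The bound does not depend on the number of candidate landmarks, the label noise or the target domain. By (2), for the Gaussian similarity it holds at once for all pair sets, reweightings and values of $\lambda,\beta$ that the algorithm of [1] may try. One may also replace $\lambda$ by $\min(1,\min_jw_j)$. The guarantee therefore improves as the paired points become more dissimilar, which agrees with the observation in [1] that harder tasks give sparser models.

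### B. Other Losses, Consistency and Generalization

When the weights are constant and the landmarks are random, Theorem 2 can be applied to the landmarks instead of the examples. This covers all minimizers, and other losses such as the logistic loss.

**Corollary 1.** *Let $K$ be Gaussian, and let $p\ge2$ landmarks be drawn i.i.d. from $D_S$. They may coincide with the examples. Take $w_j=\lambda$ and replace the hinge loss by any convex 1-Lipschitz loss. With probability at least $1-1/p$, every minimizer, with or without intercept, satisfies (3) with $p$ in place of $n$. For a similarity as in (c), the bound is $C_\lambda(\log p)^{d-1}$.*

*Proof:* The optimality conditions give numbers $u_i\in[-1/n,1/n]$ such that $\lambda^{-1}\sum_iu_iK(x_i,z)=\pm1$ at every selected landmark $z$. The coefficients of this function of $z$ have 1-norm at most $1/\lambda$. Apply the last sentence of Lemma 4, then Theorem 2 to the landmarks. ∎

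**Corollary 2.** *Let $K$ be Gaussian, use the examples as landmarks, and take $w_j=n^{-1/4}$ and no intercept. The source error of $\mathrm{sign}(g)$ tends to the Bayes error in probability, and $\|\alpha\|_0\le C(\log n)^{2d-1}$ with probability at least $1-1/n$.*

*Proof:* The count follows from Corollary 1, and consistency from standard facts about Gaussian kernels [17]. The norm of $g$ in the reproducing kernel Hilbert space is at most $\|\alpha\|_1\le n^{1/4}$. On this ball, empirical and expected hinge losses differ uniformly by $O_P(n^{-1/4})$. Finite combinations of Gaussians centered in the support of $D_S$ are dense in the continuous functions on this support. Each of them is approximated uniformly, with no larger 1-norm, by moving its centers to the nearest examples. Hence the expected hinge loss tends to its infimum over all measurable functions, which implies convergence to the Bayes error. ∎

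When the Bayes error is positive, this is an exponential gap with the linear number of support vectors of a consistently tuned SVM [6].

Sparsity also justifies estimating the domain divergence in the projection space that was selected from the data. Let $\mathcal H_\alpha$ be the class of affine classifiers in the similarities to the selected landmarks. Hats denote empirical quantities.

**Corollary 3.** *Fix $K$ in setting (a) or (b), take the landmarks among the source examples, and draw an independent unlabeled target sample of size $n$. With probability at least $1-2/n$, for all $\lambda$, all weights $w_j\ge\lambda$, every vertex solution $\alpha$ and every $h\in\mathcal H_\alpha$,*
$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+\tfrac12\hat d_{\mathcal H_\alpha\Delta\mathcal H_\alpha}+\nu_{\mathcal H_\alpha}+C\sqrt{\frac{(\log(2/\lambda)\log n)^d}{n}}.$$

*Proof:* Fix a set of $s$ indices and condition on the corresponding examples. The class they define as landmarks has VC-dimension at most $s+1$. Apply the VC inequality to the other source examples and to the target sample. Except with probability $n^{-2s-2}$, all source errors and all source and target disagreement probabilities in this class are within $C\sqrt{(s+1)\log n/n}$ of their empirical values. The conditioned examples change a frequency by at most $s/n$, and the claim is trivial for $s>n/2$. A union bound over all index sets costs at most $1/n$. Conclude with Theorems 1 and 3. ∎

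The remainder is $n^{-1/2}$ up to logarithms. The covering number bound of [1] has order $n^{-1/(d+2)}$ for a Lipschitz similarity and fixed hyperparameters, and it involves the unknown population divergence.

## V. LOWER BOUNDS

In the constructions of this section, the landmarks are the $n$ examples, $w_j=\lambda$, and the labels are a deterministic function of the inputs.

### A. Fixed Regularization

**Theorem 4.** *Let $d\ge2$, and let $K$ be the Cauchy or the Gaussian similarity with a fixed, sufficiently small bandwidth $\sigma$. There are a source domain and a fixed $\lambda>0$ such that, with probability tending to $1$, every minimizer of (1) without intercept satisfies*
$$c(\log n)^{d-1}\le\|\alpha\|_0\le C(\log n)^{d-1}\qquad\text{(Cauchy)},$$
$$c\Big(\frac{\log n}{\log\log n}\Big)^{d-1}\le\|\alpha\|_0\le C(\log n)^{d-1}\qquad\text{(Gaussian)}.$$

*Proof:* See Appendix D.

The two classes are a ball and a spherical shell around it. In particular, for $d\ge2$, no function of $\lambda$ alone bounds the number of landmarks, even for the Gaussian similarity.

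### B. Vanishing Regularization

For $\lambda=n^{-a}$, the bound (3) has order $(\log n)^{2d-1}$. This order is attained in setting (a).

**Theorem 5.** *Let $d\ge1$ and $a>0$. There are a source domain and a constant $c=c(d,a)>0$ with the following property. For each large $n$ there is a $(1,1)$-analytic similarity, depending on $n$ but not on the sample, such that with probability tending to $1$ every minimizer of (1) with intercept and $\lambda=n^{-a}$ satisfies*
$$\|\alpha\|_0\ge c(\log n)^{2d-1}.$$

*Proof:* See Appendix E.

### C. The Smoothness Needed for Sparsity

Let $(M_k)_{k\ge0}$ be a positive log-convex sequence with $M_0=1$. We say that $K$ is *of class $M$* if there is $A$ such that $|\partial_x^\mu K(x,z)|\le A^{|\mu|+1}M_{|\mu|}$ for all $x$, $z$ and all multi-indices $\mu$. The class is *quasi-analytic* if $\sum_kM_{k-1}/M_k=\infty$. The Denjoy–Carleman theorem [18, Section 1.3] states that, in this case, a function of class $M$ on an interval is zero as soon as all its derivatives, including its value, vanish at one point.

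**Theorem 6.** *(i) Suppose the class is quasi-analytic. Fix $K$ of class $M$ and $\lambda>0$. Almost surely, the vertex solutions of (1) with intercept satisfy $\|\alpha\|_0=o(n)$, uniformly over labels, landmark sets and weights $w_j\ge\lambda$.*

*(ii) Suppose it is not. There are a PSD similarity of class $M$ and a source domain such that, with probability tending to $1$, every minimizer of (1) with the examples as landmarks and $w_j=\lambda\le1/16$ satisfies $\|\alpha\|_0\ge n/5$. This holds with or without intercept.*

*Proof:* See Appendix F.

The kernel in (ii) is infinitely differentiable and satisfies $\mathbb E_{(x',y')}[yy'K(x,x')]\ge1/4$ on the support, so it is a good similarity in the sense of [2]. Goodness, continuity and a small 1-norm thus do not suffice for sparsity.

## VI. CONCLUSION

We have shown that, for data with a bounded density in fixed dimension, vertex solutions of the 1-norm program use polylogarithmically many landmarks. This holds for the Gaussian similarity, and for any uniformly analytic similarity when there is an intercept. The bound is uniform enough to cover the data-dependent penalties used in DA. Its power of $\log n$ is attained both for fixed and for polynomially small regularization.

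Several questions remain. Our constants grow with the dimension and the inverse bandwidth, so the bounds describe growth rates and not the numerical values reported in [1]. The clipped similarity also used there is not analytic and is not covered. We have not determined the exact order between the two regimes of $\lambda$. For the Gaussian similarity, a power of $\log\log n$ separates our bounds at fixed $\lambda$, and the true exponent at $\lambda=n^{-a}$ may be smaller than $2d-1$.

## APPENDIX

### A. Proof of Lemma 2

Let $F$ be holomorphic on the unit disc, with $|F|\le1$ and $|F(0)|\ge e^{-N}$. Let $\zeta_1,\dots,\zeta_k$ be its zeros in $|\zeta|\le1/2$. Dividing by their Blaschke factors leaves a function $G$ with $|G|\le1$. Hence $e^{-N}\le2^{-k}$, so $k\le2N$. The function $G$ has no zero in $|\zeta|\le1/2$ and $|G(0)|\ge e^{-N}$. Harnack's inequality gives $|G|\ge e^{-3N}$ on $|\zeta|\le1/4$. For real $|s|\le1/4$, the inequality of arithmetic and geometric means yields
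$$|F(s)|^{-1/(4N)}\le e^{3/4}\prod_{i=1}^k\Big(\frac2{|s-\zeta_i|}\Big)^{1/(4N)}\le\frac{e^{3/4}}k\sum_{i=1}^k\Big(\frac2{|s-\zeta_i|}\Big)^{1/2},$$
with the bound $e^{3/4}$ if $k=0$. The integral of the right side is bounded by an absolute constant. By Markov's inequality,
$$\big|\{s\in[-\tfrac14,\tfrac14]:|F(s)|\le e^{-Nt}\}\big|\le Ce^{-t/4}.\tag{4}$$
In particular $|F|\ge e^{-t_0N}$ at some point of $[1/8,1/4]$, for an absolute constant $t_0\ge1$.

Now choose $x_0\in X$ with $|f(x_0)|\ge e^{-N}$, and a segment from $x_0$ to the boundary of $X$. In the complex line containing it, apply (4) to the disc of radius $\rho$ centered at $x_0$. Then move the center forward, by between $\rho/8$ and $\rho/4$, to a point where $|f|\ge e^{-t_0N}$, and repeat. The segment is covered after a number of steps bounded in terms of $d$ and $\rho$. So its part where $|f|\le e^{-Nt}$ has length at most $Ce^{-ct}$. Integrate in polar coordinates around $x_0$. ∎

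### B. Proof of Lemma 3

Divide $X$ into a bounded number of equal cubes of side at most $\rho/4$. The hypotheses pass to subsequences, so we may assume that all $\xi_i$ lie in one cube $Q$. By Lemma 2, $Q$ contains a point $x_0$ with $|f(x_0)|\ge e^{-CN}$. Move the center of $Q$ to the origin and dilate by $4/\rho$. The functions $f$ and $g_i$ are now holomorphic and bounded by $1$ on the polydisc of radius $4$, and $Q$ lies in the closed polydisc of radius $1/2$.

Integrals below are over the unit torus with its uniform probability measure. The function $\log|f|$ is nonpositive and subharmonic in each variable, and the product Poisson kernel at $x_0$ is at least $3^{-d}$. Hence
$$\int\log|f|\ge3^d\log|f(x_0)|\ge-CN.\tag{5}$$

Let $D=\lceil2(T+d)\rceil$, and let $m\le D^d$ be the number of monomials $x^\mu$ with $|\mu|<D$. We work in the Hardy space $H^2$ of the unit polydisc, where the monomials are orthonormal. Let $V$ be the volume, that is, the square root of the Gram determinant, of the $m+k$ functions
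$$x^\mu f\ \ (|\mu|<D),\qquad g_k,\ g_{k-1},\dots,g_1 .$$

*Lower bound.* Take an orthonormal basis $e_1,\dots,e_m$ of the polynomials of degree less than $D$ that diagonalizes the form $P\mapsto\int|Pf|^2$. On the torus, $\sum_l|e_l|^2=\sum_{|\mu|<D}|x^\mu|^2=m$. By Jensen's inequality, the Gram determinant of the first $m$ functions is
$$\prod_l\int|e_l|^2|f|^2\ge\exp\Big(\sum_l\int|e_l|^2\log|f|^2\Big)=\exp\Big(2m\int\log|f|\Big).$$
This is Szegő's inequality for Toeplitz determinants.

Every function listed before $g_i$ vanishes at $\xi_i$. Evaluation at $\xi_i$ has norm at most $(4/3)^{d/2}\le e^d$ on $H^2$. So $g_i$ is at distance at least $e^{-T-d}$ from the span of its predecessors. With (5), we get
$$V\ge e^{-CNm}\,e^{-(T+d)k}.$$

*Upper bound.* Let $E$ be the diagonal operator on $H^2$ given by $Ex^\mu=e^{-|\mu|}x^\mu$. Each listed function $u$ equals $E\tilde u$, where $\tilde u(x)=u(ex)$. Since $e<4$, we have $\|\tilde u\|\le e^{|\mu|}$ for $u=x^\mu f$, and $\|\tilde u\|\le1$ for $u=g_i$. By Hadamard's inequality, the functions $\tilde u$ span a volume at most $\prod_{|\mu|<D}e^{|\mu|}$.

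The operator $E$ multiplies $(m+k)$-dimensional volumes by at most the product of its $m+k$ largest eigenvalues. This product is at most $e^{-Dk}\prod_{|\mu|<D}e^{-|\mu|}$. Hence
$$V\le e^{-Dk}.$$

Comparing the two bounds gives $kD/2\le k(D-T-d)\le CND^d$, so $k\le CNT^{d-1}$. ∎

### C. Proof of Lemma 4

Let $f=g-\epsilon$, with $\epsilon=\pm1$.

*Setting (a).* Compare the minimizer with the feasible point $\alpha=0$, $b=\epsilon$. Since the hinge loss is 1-Lipschitz,
$$\lambda\|\alpha\|_1\le\sup_X|f|.\tag{6}$$
So $f\not\equiv0$, and
$$\sup_{\Omega_\rho}|f|\le\sup_X|f|+2A\|\alpha\|_1\le(1+2A/\lambda)\sup_X|f|.$$

*Setting (b).* Take $\rho=1$. The function $f$ is entire. Let $m(r)$ be its maximum modulus on the polydisc of radius $r$ centered at $0$. From $\|\alpha\|_1\le1/\lambda$ we get $m(r)\le1+\lambda^{-1}e^{dr^2/\sigma^2}$.

Put $R=2+\sigma\sqrt{\log(2/\lambda)}$. At the point $(R,0,\dots,0)$ we have $|g|\le1/2$, so $m(R)\ge1/2$. By the three circles theorem, $\log m(r)$ is convex in $\log r$. Therefore
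$$\frac{m(4)}{m(2)}\le\frac{m(2R)}{m(R)}\le(2/\lambda)^C .$$
The two constants theorem gives an absolute $\theta\in(0,1)$ with the following property. If a holomorphic function of one variable is bounded by $1$ on $|\zeta|\le4$ and by $s\le1$ on $[-2,2]$, then it is bounded by $s^\theta$ on $|\zeta|\le2$. Applying this to $f/m(4)$ in each variable in turn gives
$$\frac{m(2)}{m(4)}\le\Big(\frac{\sup_X|f|}{m(4)}\Big)^{\theta^d}.$$
Since $\Omega_1$ lies in the polydisc of radius $4$, we obtain $\mathrm{ind}f\le C\theta^{-d}\log(2/\lambda)$.

*Setting (c).* The function $K_0$ extends holomorphically near the compact set $X-X$. So $K$ is $(\rho,A)$-analytic for some $\rho$ and $A$, and $\sup_{\Omega_\rho}|f|\le1+A/\lambda$. It remains to bound $\sup_X|f|$ from below.

Choose a cube $X'\supseteq X$ containing a point $x'$ such that $|K_0(x'-z)|\le\lambda/2$ for all $z\in X$. All the possible functions $f$ satisfy $|f(x')|\ge1/2$, and they are holomorphic and uniformly bounded on a connected complex neighborhood of $X'$. If $\sup_X|f|$ tended to $0$ along a sequence, Montel's theorem would give a holomorphic limit vanishing on $X$ but not at $x'$. This is impossible. ∎

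### D. Proof of Theorem 4

The upper bounds follow from Corollary 1. For the lower bounds, write $K(x,z)=\kappa(|x-z|^2)$, where $\kappa(u)$ is $(1+u/\sigma^2)^{-1}$ or $e^{-u/\sigma^2}$. In both cases $\kappa$ is decreasing and strictly convex, and $|\kappa'(1)|\le\kappa(1)|\kappa'(0)|$.

*Step 1: a radial profile.* Let $U$ be uniform on the unit sphere $\Sigma$. Put $k_1(x)=\mathbb EK(x,U)$ and $k_0(x)=K(x,0)$. Let $W$ be the squared distance from $U$ to a fixed point of $\Sigma$, and let $p=\mathbb E\kappa(W)$ and $q=\kappa(1)$. Both $p$ and $q$ tend to $0$ with $\sigma$, and $p\ge q\Pr(W\le1)>q^2$ for small $\sigma$. Define
$$H=a(k_1-tk_0),\qquad a=\frac{1+q}{p-q^2},\qquad t=\frac{p+q}{1+q}>q.$$
This is the unique combination of $k_1$ and $k_0$ equal to $1$ on $\Sigma$ and to $-1$ at $0$. Its radial derivative on $\Sigma$ is
$$a\big(\mathbb E[W\kappa'(W)]-2t\kappa'(1)\big)\le-a|\kappa'(1)|\big(\mathbb E[W\mathbf 1_{W\le1}]-2t\big),$$
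which is negative for small $\sigma$. Its Hessian at $0$ is a multiple of the identity, with trace
$$a\big(4\kappa''(1)+2d\kappa'(1)-2dt\kappa'(0)\big)>0.$$

*Step 2: the source domain.* For a small $r>0$, label $S_-=\{|x|\le2r\}$ negatively and $S_+=\{1\le|x|\le1+2r\}$ positively. Put
$$V_-=\{r<|x|\le2r\},\qquad V_+=\{1+r<|x|\le1+2r\},$$
and let $S=S_-\cup S_+$ and $V=V_-\cup V_+$. Let $k_\pm$ be the average of $K(\cdot,v)$ over $v\in V_\pm$. We define two radial functions:

* $g^*=a_1k_1-a_0k_0$, equal to $1$ at radius $1+r$ and to $-1$ at radius $r$;
* $h=m_+k_+-m_-k_-$, equal to $1$ on $\Sigma$ and to $-1$ at $0$.

As $r\to0$, both linear systems converge to the nonsingular system defining $H$, and $g^*,h\to H$ in $C^2(X)$. Fix $r$ so small that the four coefficients are positive, $m_+>1$, both functions have a negative radial derivative on $S_+$ and a positive definite Hessian on $S_-$, and $\pm h>0$ on $S_\pm$. Let $\pi(z)=z/|z|$ on $S_+$ and $\pi(z)=0$ on $S_-$. Then, on $S$,
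$$yg^*(x)<1\iff x\in V,\qquad|h(z)|\le1-c|z-\pi(z)|^2.\tag{7}$$
Put $\lambda=1/(2m_++2m_-)$. Let $D_S$ spread the mass $\lambda m_\pm$ uniformly on $V_\pm$, and the remaining mass $1/2$ uniformly on $S\setminus V$. Then $\mathbb E[y\mathbf 1_V(x)K(x,z)]=\lambda h(z)$.

For a signed measure $\mu$ on $S$, let $g=\int K(\cdot,z)\,d\mu(z)$ and $\Phi(\mu)=\mathbb E[1-yg]_++\lambda\|\mu\|$, where $\|\mu\|$ is the total variation. We have
$$\Phi(\mu)-\tfrac12=\mathbb E\big[\mathbf 1_V[yg-1]_++\mathbf 1_{S\setminus V}[1-yg]_+\big]+\lambda\Big(\|\mu\|-\int h\,d\mu\Big).\tag{8}$$
Both terms are nonnegative. Both vanish for the measure $\mu^*$ defining $g^*$, so in particular $\|\mu^*\|\le1/\lambda$.

*Step 3: the empirical solution.* The functions $g$ with $\|\mu\|\le1/\lambda$ are uniformly bounded and Lipschitz. Divide $X$ into cubes of side of order $\eta=n^{-1/(4d)}$. By Hoeffding's inequality, with probability tending to $1$, every pair (cube, label) has an empirical frequency within $n^{-1/2}\log n$ of its probability. On this event the empirical objective is uniformly within $C\eta$ of $\Phi$, and every point of $S$ is within $C\eta$ of an example. Moving the mass of $\mu^*$ to the nearest examples gives a feasible point of (1). It follows that, for every minimizer of (1), both terms of (8) are at most $C\eta$.

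Suppose that $|yg-1|=s$ at a point of radius $r$ or $1+r$. On the appropriate side of that sphere, the first integrand in (8) is at least $s/2$ on a set of probability at least $cs^d$. Hence $s\le C\eta^{1/(d+1)}$.

By (7), the second term gives $\sum_j|\alpha_j||z_j-\pi(z_j)|^2\le C\eta$. By the Cauchy–Schwarz inequality, replacing each $z_j$ by $\pi(z_j)$ changes $g$ by at most $C\sqrt\eta$. We obtain
$$\tilde g=\int K(\cdot,z)\,d\tau(z)+\tau_0k_0,$$
where $\tau$ is a signed measure on at most $\|\alpha\|_0$ points of $\Sigma$. For large $n$, this function is within $\varepsilon=n^{-c}$ of $1$ at radius $1+r$, and within $\varepsilon$ of $-1$ at radius $r$.

The spherical averages of $\tilde g$ are $\tau(\Sigma)k_1+\tau_0k_0$, with $0<k_1\le1$ and $k_0>0$. Using the outer sphere if $\tau_0\le0$ and the inner one otherwise, we get $|\tau(\Sigma)|\ge1-\varepsilon\ge1/2$.

*Step 4: counting atoms.* Polynomials of degree at most $D$ span a space of dimension at least $\binom{D+d-1}{d-1}$ on $\Sigma$. So, for some $1\le D\le C\|\alpha\|_0^{1/(d-1)}$, there is such a real polynomial $P$ that vanishes on the support of $\tau$ and has $\mathbb EP(U)^2=1$. By rotation invariance, $\|P\|_\infty^2$ is at most the dimension of this space. In particular $\|P^2\|_2\le\|P\|_\infty\le(D+1)^d$.

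Expand $P^2=1+\sum_{l=1}^{2D}Y_l$ in spherical harmonics. By the Funk–Hecke formula, there are numbers $\theta_l$ such that
$$\mathbb E\big[K((1+r)U,z)\,Y_l(U)\big]=\theta_lY_l(z)\qquad(z\in\Sigma).$$
For $u,z\in\Sigma$ we can write $K((1+r)u,z)=\sum_jb_j(u\cdot z)^j$. Here $b_j\ge c^{j+1}$ in the Cauchy case and $b_j\ge c^{j+1}/j!$ in the Gaussian case. Each kernel $(u\cdot z)^j$ is PSD, and the eigenvalue of $(u\cdot z)^l$ on harmonics of degree $l$ is
$$\frac{l!}{d(d+2)\cdots(d+2l-2)}\ge d^{-l}.$$
Hence $\theta_l\ge b_ld^{-l}$.

The function $\psi=\sum_lY_l/\theta_l$ has mean zero, so
$$\mathbb E\big[\psi(U)\big(\tilde g((1+r)U)-1\big)\big]=\int(P^2-1)\,d\tau=-\tau(\Sigma).$$
Therefore
$$\tfrac12\le\varepsilon\|\psi\|_2\le\frac{\varepsilon(D+1)^d}{\min_{1\le l\le2D}\theta_l}.$$
This gives $n^c\le C^D$ in the Cauchy case and $n^c\le(CD)^{2D}$ in the Gaussian case. So $D\ge c\log n$ or $D\ge c\log n/\log\log n$, respectively. ∎

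### E. Proof of Theorem 5

Write $x=(v,t)$ with $v\in\mathbb R^{d-1}$. Let $D_S$ be uniform on $[-1,1]^{d-1}\times([-\frac14,\frac14]\cup[\frac34,1])$. The first box is positive and the second is negative. Throughout, $n$ is large. Put
$$\delta=n^{-\min(a,1)/(d+3)},\quad q=\Big\lfloor\frac{\log(1/\delta)}{24}\Big\rfloor,\quad D=\Big\lfloor\frac{q\log(1/\delta)}{2d}\Big\rfloor,\quad N=8q,\quad m=qD^{d-1}.$$
Then $8^N\le1/\delta$, and $m$ has order $(\log n)^{2d-1}$.

*The similarity.* The Lagrange polynomials at the $k$ zeros $s_j$ of the Chebyshev polynomial $T_k$ are
$$\frac1k\Big(1+2\sum_{l=1}^{k-1}T_l(s_j)T_l(s)\Big).$$
On $[-1,1]$ they are bounded by $2$ and their derivatives by $2k^2$. At a complex point $s$ they are bounded by $2(2|s|+1)^k$.

Let $\ell_1,\dots,\ell_m$ be their tensor products, with $D$ nodes in each coordinate of $v$ and $q$ nodes in the variable $t/\delta$. Then $\sum_j\ell_j\equiv1$, and on $\Omega_1$,
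$$|\ell_j|\le2^d\,7^{D(d-1)}(7/\delta)^q\le\delta^{-3q}.$$
Define
$$\varphi_0=(\tfrac12-t)\,t^N,\qquad\varphi_j=\varphi_0+\delta^{6q}(\tfrac12-t)(t-\tfrac34)^N\ell_j^2,\qquad\bar\varphi=\frac1m\sum_{j=1}^m\varphi_j.$$
Split $X$ into $m$ sets of equal source probability, called types. For $z$ of type $j$, let $K(\cdot,z)=\theta\varphi_j$, with $\theta=4^{-N}/8$. This similarity is $(1,1)$-analytic.

Let $Q_j$ be the set of points for which $(v,t/\delta)$ lies in $[-1,1]^d$, within sup-distance $\delta$ of the $j$-th node. Let $Q_0$ be the set of negative points with $t\le\frac34+\delta$. Put $\Gamma=\delta^{6q}2^{-N}/(4m^2)$, so that $\Gamma\ge\delta^{6q+1}/(4m^2)$. Since $m$ and $D$ are polylogarithmic in $1/\delta$, the following hold.

1. On the positive class, $\bar\varphi\ge\Gamma$. Indeed $\varphi_0\ge0$ there, and $\frac1m\sum_j\ell_j^2\ge m^{-2}$.
2. On $Q_j$, $|\varphi_k|\le\Gamma/4$ for all $k\ne j$ in $\{1,\dots,m\}$. Indeed $|\ell_k|\le2^dD^2\delta$ there, and $t^N\le\delta^{6q+2}$.
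3. On $Q_0$, $|\varphi_k-\varphi_0|\le\delta^N\le\Gamma/4$ for all $k$.
4. On the negative class, $\bar\varphi\le\varphi_0\le-2^{-N}/4$, and $\varphi_0$ decreases with $t$.

*The sample.* Each of $Q_0,\dots,Q_m$ has probability at least $c\delta^{d+1}$, and $n\delta^{d+1}\ge\delta^{-2}$. By the Chernoff bound, with probability tending to $1$, each of them contains at least $cn\delta^{d+1}$ examples and every type occurs among the landmarks.

By properties 1 and 4, the function $1+8\cdot2^N\bar\varphi$ has zero hinge loss. Its coefficients have 1-norm $64\cdot8^N$. Since $\lambda\le\delta^{d+3}$, we get $F^*\le64\delta^{d+2}$. By Lemma 1(iii), for any minimizer, each of $Q_0,\dots,Q_m$ contains an example with $yg(x)\ge1$. In particular $g$ is not constant, and $s=\theta\|\alpha\|_1>0$.

*Every type is selected.* Suppose that a minimizer selects no landmark of type $j$. Property 2, at an example of $Q_j$ with $g\ge1$, gives $b\ge1-s\Gamma/4$. Consider
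$$g'=b-s\Gamma/2+s\bar\varphi,$$
whose coefficients have the same 1-norm as $\alpha$. By property 1, $g'>1$ on the positive class.

By properties 3 and 4, $g\ge b+s\varphi_0-s\Gamma/4$ on $Q_0$, while $g'\le b+s\varphi_0-s\Gamma/2$ on the whole negative class. Hence $g'<g$ on $Q_0$. Let $x^-\in Q_0$ be an example with $g(x^-)\le-1$. At a negative point outside $Q_0$, the monotonicity of $\varphi_0$ gives $g'<g(x^-)\le-1$.

Thus $y_ig'(x_i)>\min(1,y_ig(x_i))$ for every $i$. These strict inequalities persist if the coefficients of $g'$ are shrunk slightly. The result has no larger hinge loss than $g$ and a smaller penalty, which is a contradiction. Hence $\|\alpha\|_0\ge m$. ∎

### F. Proof of Theorem 6

*(i)* Suppose $\alpha\ne0$. Inequality (6) does not use analyticity. It shows that $(g\pm1)/\sup_X|g\pm1|$ belongs to the family $\mathcal F$ of smooth functions with
$$\sup_X|f|=1,\qquad|\partial^\mu f|\le\lambda^{-1}A^{|\mu|+1}M_{|\mu|}\quad(|\mu|\ge1).$$
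By the Arzelà–Ascoli theorem, $\mathcal F$ is compact for the uniform norm.

By the Denjoy–Carleman theorem, a nonzero function of class $M$ on a compact interval has finitely many zeros. By Fubini's theorem and induction on $d$, each $f\in\mathcal F$ has a zero set of measure zero. Given $\eta>0$, choose $\varepsilon_f>0$ with $D_S(|f|\le\varepsilon_f)\le\eta$. Finitely many of the open balls with center $f$ and radius $\varepsilon_f$ cover $\mathcal F$. So the zero set of every member of $\mathcal F$ lies in one of finitely many fixed sets of probability at most $\eta$. The strong law of large numbers and Lemma 1(ii) give $\limsup\|\alpha\|_0/n\le\eta$, uniformly. Let $\eta\to0$ along a sequence.

*(ii)* Take a symmetric Cantor set of positive measure in $[-1,1]$, with $2^t$ disjoint closed intervals at each level $t\ge1$. Let $D_S$ be uniform on the points of $X$ whose first coordinate $x^{(1)}$ lies in this set. The two intervals of level one determine the label.

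For each interval $J$ of level $t$, there is a function $\chi_J$ with values in $[0,1]$, equal to $1$ on $J$, such that $|\chi_J^{(k)}|\le C_tM_k$ for all $k$ and the supports within a level are disjoint. To construct it, convolve the indicator of a slightly larger interval with the uniform densities on $[-a_k,a_k]$, where $a_k=\min(\tau,M_{k-1}/M_k)$ for $k\ge1$. The sum $\sum_ka_k$ tends to $0$ with $\tau$, and the $k$-th derivative is at most $1/(a_1\cdots a_k)\le C_\tau M_k$.

With $C_t\ge1$, put $\varepsilon_1=1/2$ and $\varepsilon_t=2^{-t}/C_t$ for $t\ge2$, and define
$$K(x,z)=\sum_{t\ge1}\varepsilon_t\sum_{J\text{ of level }t}\chi_J(x^{(1)})\chi_J(z^{(1)}).$$
This similarity is PSD and of class $M$. On the support of $D_S$, it vanishes across classes, is at least $1/2$ within a class, and satisfies $K(x,z)\ge\min(K(x,x'),K(x',z))$. Almost surely the examples have distinct first coordinates, so $K(x_k,x_k)>K(x_i,x_k)$ for $i\ne k$.

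Such ultrametric kernels obey a maximum principle. Let $c_j\ge0$ be coefficients on the examples of one class, not all zero, and let $x_i$ be an example of this class with $c_i=0$. Then some $k$ with $c_k>0$ satisfies
$$\sum_jc_jK(x_k,x_j)>\sum_jc_jK(x_i,x_j).\tag{9}$$
Indeed, choose $k$ in the support of $c$ maximizing $K(x_i,x_k)$. Then $K(x_k,x_j)\ge K(x_i,x_j)$ for all $j$ in the support, with strict inequality for $j=k$.

With probability tending to $1$, each class has at least $9n/20$ examples. Putting weight $\pm2$ on one example of each class shows that $F^*\le4\lambda\le1/4$. By Lemma 1(iii), at most $n/4$ examples have $y_ig(x_i)<1$. So $g$ is not constant, and some class, say the positive one, contains a selected landmark.

The optimality conditions give numbers $u_i\ge0$, equal to zero when $y_ig(x_i)>1$, such that $h=\sum_iu_iy_iK(x_i,\cdot)$ satisfies $|h(x_j)|\le\lambda$ for all $j$, and $h(x_j)=\lambda\,\mathrm{sign}(\alpha_j)$ when $\alpha_j\ne0$. On the positive class $h\ge0$, so $\alpha\ge0$ there.

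If $\alpha_k>0$ at a positive example, then $u_k>0$, since otherwise (9) applied to $u$ would give an example with $h>\lambda$. Hence $g(x_k)\le1$ at every selected positive example. Now (9) applied to $\alpha$ shows that $g<1$ at every positive example that is not selected. There are at most $n/4$ of these, so
$$\|\alpha\|_0\ge9n/20-n/4=n/5.\qquad∎$$
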